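# The price of a safeguard in hybrid classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid classifier should reproduce a parametric rule when the parametric model is true, and it should never be much worse than a nonparametric rule. This article determines how far these two demands can be met together. The nonparametric rule may be any learning algorithm, and the comparison with it must hold for every distribution. For regular models, including those of linear and quadratic discriminant analysis, we construct hybrids and prove lower bounds for all procedures. When all rules use the same sample, of Poisson size with mean $n$, the smallest possible worst-case loss in misclassification rate has exact order $(\log^2 n/n)^{2/5}$. When the sample size is exactly $n$, the loss does not tend to zero unless the hybrid receives extra observations. With $m$ of them, its order up to logarithmic factors is $1/m$ for $m\le n^{2/5}$, stays at $n^{-2/5}$ until $m=n^{3/5}$, and is $m^{-2/3}$ thereafter. Below $m=n^{3/5}$, procedures that fit the nonparametric rule only once are suboptimal. Our hybrid refits it while withholding observations at several scales of distance from the parametric class boundary.

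**Index Terms :** Bayes risk, hybrid classifier, linear discriminant analysis, margin condition, minimax lower bound, model misspecification, multi-scale analysis, quadratic discriminant analysis, sequential validation.

## 1 Introduction

For Gaussian populations with a common dispersion matrix, the error rate of linear discriminant analysis (LDA) exceeds the Bayes risk by a term of order $1/n$ [8]. For other populations, LDA and its quadratic version (QDA) can be inconsistent. Chaudhuri, Ghosh and Oja [5] addressed this by building classifiers from density estimates that have a parametric start and a nonparametric correction [11], [12]. In their experiments, these hybrids behaved like the parametric rule when the model was right, and like the nonparametric rule when it was wrong. They called the second property a safeguard. Their theorem gives consistency, which leaves open whether the two properties can be guaranteed together, and at what cost.

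We take both properties in a strong form. Under the model, the hybrid must *equal* the parametric classifier with probability at least $1-n^{-2}$. Under *every* distribution, its misclassification rate may exceed that of a given rule $B$ by at most a fixed amount. We call the smallest such amount the price of the safeguard. Nothing is assumed about $B$, so it may be a kernel or nearest neighbor rule with any tuning method, a random forest or a neural network. A goodness-of-fit test does not settle the question, because no such test has power uniformly over the alternatives.

The closest earlier results concern validation and aggregation. Choosing between two trained classifiers with $m$ fresh observations costs order $m^{-1/2}$ in the worst case. Oracle inequalities with remainder $m^{-2/3}$ are available [2], [14] when the *true* distribution satisfies a linear margin condition [16]. They do not give that remainder for all distributions, and they do not preserve a parametric excess risk of order $1/n$. Asymmetric prediction algorithms [9], [19] lose order $1/m$ to one favored classifier, but guarantee only about $m^{-1/2}$ against the other. Zhou [20] obtains safety in a related regression problem by sample splitting. Luo and Barber [15] prove limits on black-box tests of an algorithm's risk, and Nachum, Urbanke and Weinberger [17] exhibit algorithms for which cross-validation is no more accurate than a single hold-out set.

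We find the price for every $m$ between $0$ and $n$, apart from one logarithmic factor in one regime. The margin condition turns out to be needed only under the model. It also makes refitting polynomially better than hold-out validation, even for completely unstable algorithms.

Our constructions use progressive validation [3], Page's cumulative sum test [18] and the idea of bounding regret on every interval [10]. The lower bound uses random signs as in nonparametric testing [13], a change of measure in the spirit of [4], and the comparison of sampling with and without replacement from [7]. The new ingredients are validation along the random number of observations in a thin layer, and a mixture under which evidence against the model appears abruptly at a prescribed sample size.

## 2 Description of the safeguarded classifiers

Observations are independent copies of $(X,Y)\in\mathbb R^d\times\{1,\ldots,J\}$, where $J\ge2$. A *rule* is a measurable, possibly randomized, map from samples to classifiers. We write $R_Q(B)$ for the misclassification probability of a rule $B$ under a distribution $Q$, averaged over its training data.

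Let $\mathcal M$ be the model. For $P\in\mathcal M$, let $\eta_j(x)$ be the posterior probability of class $j$. Let $g_1(x)$ and $g_2(x)$ be the most probable and the second most probable class, and let $u(x)=\eta_{g_1(x)}(x)-\eta_{g_2(x)}(x)$ be the *margin*. The parametric rule $A$ computes a vector $\hat\eta$ of estimated posterior probabilities and returns the plug-in classifier $\arg\max_j\hat\eta_j$. If $\hat\eta$ is computed from $k$ observations, we call $x$ *good* when $\max_j|\hat\eta_j(x)-\eta_j(x)|\le k^{-2/5}$. We use the following conditions, which are verified for LDA and QDA in Section 3.

**(C1)** There is $\kappa\geq 1$ such that $P\{u(X)\le t\}\le\kappa t$ for all $t>0$ and $P\in\mathcal M$.

**(C2)** For all $k\ge k_0$ and $P\in\mathcal M$, an independent $X$ is good with probability at least $1-k^{-5}$. This probability is over both $X$ and the $k$ observations.

**(C3)** The class regions of all classifiers that $A$ can return belong to one Vapnik–Chervonenkis class.

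**(C4)** For some $P\in\mathcal M$, the variable $X$ has a density and $P\{u(X)\le t\}\ge\kappa_0t$ for $0<t\le1$, where $\kappa_0>0$.

Condition (C4) is needed only for the lower bounds. The positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $J$ and the quantities in these conditions. Throughout, $\ell=\log n$.

### 2.1 Sampling schemes and the price of a safeguard

The rules $A$ and $B$ are trained on a sample $S$ of size $\nu$. In the *fixed scheme*, $\nu=n$. In the *Poisson scheme*, $\nu$ is Poisson with known mean $n$, as when cases are collected over a fixed period. A hybrid $H$ may use $S$ and $m$ extra observations, where $0\le m\le n$. When $m=0$, all three rules see the same data.

Call $H$ *faithful* if, under every $P\in\mathcal M$, it returns the classifier $A(S)$ with probability at least $1-n^{-2}$. A faithful hybrid inherits every expansion of $R_P(A)$ up to an error $n^{-2}$. The price of the safeguard is
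$$\rho(n,m)=\sup_B\ \inf_{H\ \rm faithful}\ \sup_Q\ \{R_Q(H)-R_Q(B)\},$$
where $B$ ranges over all rules and $Q$ over all distributions.

Both of our methods compare two classifiers $a$ and $b$ through the score
$$Z(b,a;x,y)=1\{b(x)=y\}-1\{a(x)=y\}.$$

### 2.2 Hybridization based on sequential validation

**Method-1 :** Suppose $m\ge\ell$, and put $\tau=(15\kappa+3)m^{1/3}\ell^{2/3}$. Compute $a=A(S)$ and $b=B(S)$, and let $Z_1,\ldots,Z_m$ be the scores $Z(b,a;\cdot)$ at the extra observations. Return $b$ if some partial sum $Z_1+\cdots+Z_i$ exceeds $\tau$. Otherwise return $a$.

### 2.3 Multi-scale hybridization based on refitting

The second method makes a separate decision at each scale of the estimated margin. It needs no extra observations in the Poisson scheme, and it needs $m\ge24\ell$ in the fixed scheme. Every call to $B$ uses a fresh random ordering of its input and fresh internal randomization. This convention does not change $R_Q(B)$.

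**Method-2 :**

*Step 1 (pilot fit).* Assign each observation of $S$ to a *pilot sample* or a *main sample* by tossing a fair coin. If the pilot size is outside $[n/3,2n/3]$, return $B(S)$. Otherwise put $k=\lfloor n/6\rfloor$, and let $S_1$ and $S_2$ be the first $k$ and the next $k$ pilot observations. Compute $\hat\eta$ from $S_1$. Let $\tilde a$ be its plug-in classifier and $\hat u$ its margin.

*Step 2 (layers).* Put $\bar w=\lfloor m/4\rfloor$ in the fixed scheme and $\bar w=\infty$ in the Poisson scheme. Define
$$w_0=\min\{\lfloor(n^2\ell)^{1/5}\rfloor,\bar w\},\quad w_r=\min\{2^rw_0,\bar w\},\quad t_r=2^r\sqrt{\ell/w_0},\quad \tau_r=20\ell/t_r .$$
Let $r^*$ be the first index with $t_{r^*}\ge1$. The layers are $E_0=\{\hat u\le t_0\}$ and $E_r=\{t_{r-1}<\hat u\le t_r\}$ for $1\le r\le r^*$. Call $E_r$ *crowded* if it contains more than $4\kappa t_rk$ points of $S_2$.

*Step 3 (validation within each layer).* Mark each main or extra observation in $E_r$ independently with probability $1/2$. Observations outside $E_r$ are unmarked. Let $V_1,\ldots,V_K$ be the marked main observations. Let $W_1,\ldots,W_{K'}$ be the unmarked main observations, and continue this list with the unmarked extra observations. Let $b_j$ be the classifier obtained by training $B$ on the pilot sample, on $V_1,\ldots,V_j$, and on
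$$W_1,\ldots,W_{K'}\ \text{ (Poisson scheme)},\qquad W_1,\ldots,W_{K'+K-j}\ \text{ (fixed scheme)}.$$
In the fixed scheme, call the layer *short* if fewer than $m/4$ extra observations are unmarked. Unless it is short, compute
$$Z_j=Z(b_j,\tilde a;V_{j+1}),\qquad w_r\lfloor K/w_r\rfloor\le j<K .$$
The layer *raises an alarm* if some sum of consecutive terms of this sequence exceeds $\tau_r$.

*Step 4 (final classifier).* On a layer that is crowded, is short or raises an alarm, use its classifier $b_K$, which is trained on exactly $S$. On the other layers, use $a=A(S)$ if $a$ and $\tilde a$ disagree on at most $7\kappa k^{3/5}$ points of $S_2$, and use $\tilde a$ otherwise.

The method calls $B$ at most $O(n^{3/5})$ times.

### 2.4 Large sample properties

With the convention $\ell/0=\infty$, put
$$\psi=\min\left\{\Big(\frac{\log n}{m}\Big)^{2/3},\ \Big(\frac{\log^2n}{n}\Big)^{2/5}\right\},\qquad \mu=\min\Big\{1,\frac{\log n}{m}\Big\}.$$
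The following results hold for all large $n$ and all $0\le m\le n$. They are proved in the Appendix.

**Theorem 1 :** *Assume (C1)–(C3). For every rule $B$ there is a faithful hybrid $H$ such that, for every distribution $Q$,*

*(a) $R_Q(H)\le R_Q(B)+C\psi$ in the Poisson scheme;*

*(b) $R_Q(H)\le R_Q(B)+C\{\psi+\mu\log(e/\mu)\}$ in the fixed scheme.*

The converse allows $H$ to know both $B$ and the relevant member of the model, and it asks for much less than faithfulness.

**Theorem 2 :** *Assume (C1), and let $P$ be as in (C4). In each scheme there is a deterministic rule $B$ with the following property. If a rule $H$, using $S$ and the extra observations, satisfies*
$$R_P(H)-R_P(g_1)\le n^{-3/4},\tag{1}$$
*then for some $Q$ with a bounded density with respect to $P$,*

*(a) $R_Q(H)\ge R_Q(B)+c\psi$ in the Poisson scheme;*

*(b) $R_Q(H)\ge R_Q(B)+c(\psi+\mu)$ in the fixed scheme.*

The class densities of this $Q$ are the parametric ones multiplied by bounded adjustment factors, which is the form considered in [5]. Under (C1) and (C2), the excess risk of $A$ is $O(n^{-4/5})$ by Lemma 1 below, so every faithful hybrid satisfies (1). Hence, under (C1)–(C4),
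$$\rho(n,m)\asymp\psi\quad\text{(Poisson scheme)},$$
$$c(\psi+\mu)\le\rho(n,m)\le C\{\psi+\mu\log(e/\mu)\}\quad\text{(fixed scheme)}.$$

Call a procedure *single-fit* if it is one possibly randomized map, the same for all $B$, whose input consists of all the data and the trained classifier $B(S)$. Hold-out validation, goodness-of-fit pretests and Method-1 are examples. The next result shows that Method-1 has optimal order in this class, so the refitting in Method-2 cannot be avoided.

**Theorem 3 :** *Let $P$ be as in Theorem 2. In either scheme, if a single-fit procedure satisfies (1) for every randomized rule $B$, then $R_Q(H)\ge R_Q(B)+c\mu^{2/3}$ for some $B$ and $Q$.*

Table 1 : Order of the price, with logarithmic factors omitted

| Extra observations | Single-fit procedures | All procedures, fixed scheme | All procedures, Poisson scheme |
|---|---|---|---|
| $m=0$ | $1$ | $1$ | $n^{-2/5}$ |
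| $1\le m\le n^{2/5}$ | $m^{-2/3}$ | $m^{-1}$ | $n^{-2/5}$ |
| $n^{2/5}\le m\le n^{3/5}$ | $m^{-2/3}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{3/5}\le m\le n$ | $m^{-2/3}$ | $m^{-2/3}$ | $m^{-2/3}$ |

### 2.5 Choice of the scales

The following informal calculation explains the exponent $2/5$. Under the model, the layer with margin about $t$ has probability about $t$. The number of observations in it fluctuates by about $\sqrt{nt}$. One can therefore withhold that many of them without greatly changing the distribution of the sample that $B$ sees.

To detect an advantage of size $t$ on this layer, with a polynomially small chance of a false alarm, one needs about $\ell/t^2$ observations from it. The two numbers agree when $t^5=\ell^2/n$. Below this scale the comparison cannot be resolved, and the resulting loss is $t\times t=(\ell^2/n)^{2/5}$. In the fixed scheme, each withheld observation must also be replaced to keep the sample size at $n$. This produces the term in $1/m$.

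## 3 Results on some standard examples

**Example-1 (LDA and QDA).** Let the class densities $f_j$ be Gaussian with priors $\pi_j$. Let the parameters range over a compact set on which the priors are positive and the dispersion matrices are nonsingular, and estimate them by sample moments. Put $q_{ij}=\log(\pi_if_i/\pi_jf_j)$. Suppose that for some $c_*>0$, all $i\ne j$ and all parameter values, $\|\nabla q_{ij}(x)\|\ge c_*$ whenever $|q_{ij}(x)|\le c_*$. For LDA, it is enough that the class means are distinct.

To verify (C1), note that $u(x)\le t\le1/(2J)$ implies $|q_{ij}(x)|\le2Jt$ for some $i\ne j$. If $2Jt\le c_*$, some partial derivative of $q_{ij}$ at $x$ is at least $c_*/\sqrt d$ in absolute value. On a line parallel to that axis, $q_{ij}$ has at most two monotone pieces, so such points occupy a length $O(t)$. The Gaussian conditional densities along these lines are uniformly bounded, and (C1) follows.

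For (C2), consider the event that all parameter estimates are within $k^{-0.45}$ of their targets and $\|X\|\le k^{0.02}$. Its complement has probability decreasing faster than any power of $k$, uniformly in the parameters. On this event each $\log\{\pi_jf_j(X)\}$, and hence each posterior probability, is estimated with error $O(k^{-0.41})$. Condition (C3) holds because each class region is defined by a bounded number of quadratic inequalities.

Finally, (C4) holds at any parameter value for which two different classes are uniquely most probable on two open balls. This is automatic for LDA with distinct means. Every segment joining the two balls contains a zero of $u$. On bounded sets, $u$ is Lipschitz and the density of $X$ is bounded below. Integrating over a family of parallel segments gives (C4).

**Example-2 (an arbitrary nonparametric class).** Let $\mathcal F$ be any class of distributions, with minimax excess risk $r_N$ for $N$ observations. Suppose that $r_N(N/\log N)^{2/3}\to\infty$, and that $r_n/r_N\to1$ whenever $n/N\to1$. Choose $m=o(N)$ with $(\log N/m)^{2/3}=o(r_N)$, put $n=N-m$, and apply Method-1 to an asymptotically minimax rule $B$.

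By Proposition 1 in the Appendix, the resulting rule uses $N$ observations and has maximal excess risk $(1+o(1))r_N$ over $\mathcal F$. Under the model, with probability $1-O(N^{-2})$, it equals the parametric classifier trained on $(1-o(1))N$ observations. It therefore attains the exact asymptotic minimax risk, even if that risk is unknown, and keeps the first-order risk of LDA or QDA.

The condition on $r_n/r_N$ is unnecessary if one only wants to preserve a polynomial rate. For instance, the rates $N^{-\beta(1+\alpha)/(2\beta+d)}$ of [1], for smoothness $\beta$ and margin exponent $\alpha$, are preserved whenever the exponent is below $2/3$.

## 4 Concluding remarks

A regular parametric classifier can be safeguarded against any learning algorithm, uniformly over all distributions. With a Poisson sample size this needs no extra data. With a fixed sample size, the price tends to zero if and only if $m/\log n\to\infty$. Up to logarithmic factors, $n^{2/5}$ extra observations bring it down to $n^{-2/5}$, and any further improvement requires $n^{3/5}$ of them.

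Some limitations remain. In the fixed scheme, our bounds differ by the factor $\log(e/\mu)$ when $m$ is below about $n^{2/5}$, and we do not know which bound is sharp. The Poisson guarantee is an average over the sample size, and Theorem 2(b) shows that it cannot hold at each size separately. The least favorable rule $B$ is artificial, so a particular nonparametric rule may have a smaller price. Our methods need a bound on $\kappa$, and their constants have not been tuned for practical use.

## Appendix

**Lemma 1 :** Let $a$ and $\hat u$ be the plug-in classifier and the margin of $\hat\eta$, and suppose $\max_j|\hat\eta_j(x)-\eta_j(x)|\le\delta$. Then $|\hat u(x)-u(x)|\le2\delta$ and $\eta_{g_1(x)}(x)-\eta_{a(x)}(x)\le2\delta$. In particular, $a(x)=g_1(x)$ if $u(x)>2\delta$. For any classifier $b$ and $0<\lambda\le1$,
$$\mathbb E_P[e^{\lambda Z(b,a;X,Y)}\mid X=x]\le1+\lambda\{\lambda+2\delta-\hat u(x)\}_+ .$$

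**Proof :** The first assertions hold because each posterior, and each ordered posterior, moves by at most $\delta$. If $b(x)=a(x)$, then $Z=0$. Otherwise the conditional mean of $Z$ is at most $2\delta-\hat u(x)$. Now use $e^v\le1+v+v^2$ for $|v|\le1$. □

We will repeatedly use the maximal inequality for nonnegative supermartingales in the following form. If $\mathbb E[e^{\lambda Z_i}\mid\text{past}]\le e^{\beta}$ for all $i$, where $\beta\ge0$, then
$$\Pr\Big\{\max_{j\le w}\sum_{i\le j}Z_i>\tau\Big\}\le e^{w\beta-\lambda\tau}.\tag{2}$$

**Proposition 1 :** Under (C1) and (C2), for large $n$ and $\ell\le m\le n$, Method-1 is faithful in both schemes, and $R_Q(H)-R_Q(B)\le C(\ell/m)^{2/3}$ for every $Q$.

**Proof :** Let $P\in\mathcal M$ and $\lambda=(\ell/m)^{1/3}$. Condition on $S$, $a$ and $b$. Except with exponentially small probability, $\nu\ge n/2$, and then $\nu^{-2/5}\le\lambda$. Let $Z_i'$ equal $Z_i$ if the $i$-th extra point is good, and $0$ otherwise. By Lemma 1 and (C1),
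$$\mathbb E e^{\lambda Z_i'}\le1+3\lambda^2P\{u(X)\le5\lambda\}\le1+15\kappa\lambda^3 .$$
By (2), a partial sum of the $Z_i'$ exceeds $\tau$ with probability at most $n^{-3}$. By (C2), the probability that $\nu\ge n/2$ and some extra point is not good is at most $m(n/2)^{-5}$. This proves faithfulness.

Now let $Q$ be arbitrary, and condition in the same way. The error rate of $a$ exceeds that of $b$ by $\Delta=\mathbb E Z_1$. Let $\sigma$ be the first time a partial sum exceeds $\tau$, with $\sigma=m$ if none does. Wald's identity gives $\Delta\,\mathbb E\sigma\le\tau+1$. Since $\mathbb E\sigma\ge m\Pr\{\text{no crossing}\}$, we get $\Delta\Pr\{\text{no crossing}\}\le(\tau+1)/m$. Taking expectations completes the proof. □

**Lemma 2 :** Let $z_0,z_1,\ldots\in[-1,1]$, let $w\ge1$ be an integer, and let $\tau>0$. Put $I_j=1$ if no sum of consecutive terms among $z_{w\lfloor j/w\rfloor},\ldots,z_{j-1}$ exceeds $\tau$, and $I_j=0$ otherwise. Then every unimodal probability sequence $(p_j)$ satisfies
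$$\sum_jp_jI_jz_j\le(\tau+1)\Big(\frac1w+2\max_jp_j\Big).$$

**Proof :** Divide the indices into blocks $\{iw,\ldots,(i+1)w-1\}$. In each block, the indices with $I_j=1$ form an initial segment. Its intersection with an integer interval $\mathcal I$ is empty or is an interval $\{j',\ldots,j''\}$ with $I_{j''}=1$. In the latter case, $z_{j'}+\cdots+z_{j''}\le\tau+1$. Since $\mathcal I$ meets at most $|\mathcal I|/w+2$ blocks,
$$\sum_{j\in\mathcal I}I_jz_j\le(\tau+1)(|\mathcal I|/w+2).$$
Apply this to the intervals $\mathcal I_v=\{j:p_j>v\}$ and integrate over $0<v<\max_jp_j$, using $\int|\mathcal I_v|\,dv=1$. □

**Proposition 2 :** Under (C1)–(C3), for large $n$, Method-2 is faithful. For every $Q$, the difference $R_Q(H)-R_Q(B)$ is at most $C(\ell^2/n)^{2/5}$ in the Poisson scheme, and at most $C\{(\ell^2/n)^{2/5}+(\ell/m)\log(em/\ell)\}$ in the fixed scheme.

**Proof :** Put $\delta=k^{-2/5}$. We have $(\ell^2/n)^{1/5}\le t_0<1$. For large $n$, it follows that $4\delta\le t_0$, that there are at most $\log_2n$ layers, and that $t_r<2$ and $w_r\le n$ for every layer. The pilot size falls outside $[n/3,2n/3]$ with exponentially small probability, and then $H$ loses nothing to $B$. We condition on the coin tosses of Step 1 only through the pilot size, and assume that it lies in this range.

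*The distribution of the scores.* Let $Q$ be arbitrary. Condition on the pilot sample, fix a layer $E=E_r$, and put $q=Q(X\in E)/2$. If $q=0$, the layer contributes no error and raises no alarm, so suppose $q>0$. In the fixed scheme, the main sample has a fixed size $n'\ge n/3$, the count $K$ is binomial $(n',q)$, and $K'+K-j=n'-j$. In the Poisson scheme, $K$ is Poisson with mean $nq/2$ and is independent of $K'$.

We may generate the marks first, and fill in the marked main observations and all unmarked observations from independent infinite i.i.d. sequences $(V_i)$ and $(W_i)$. Here $V_i\sim Q(\cdot\mid X\in E)$. Give each index $j$ its own independent seed for the call to $B$. This defines $b_j$ and $Z_j$ for every possible value $j$ of $K$, with two properties.

(i) The sequence $(b_j,Z_j)_j$, the count $K$ and the event that the layer is short are mutually independent.

(ii) Given $K$, $K'$, the seeds, all the $W_i$ and $V_1,\ldots,V_j$, the classifier $b_j$ is determined, while $V_{j+1}$ still has distribution $Q(\cdot\mid X\in E)$.

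*The replacement of $\tilde a$ by $a$.* Given $S_1$, consider the sets $\{x:g(x)\ne\tilde a(x)\}$, where $g$ ranges over all possible outputs of $A$. By (C3), their shatter coefficient $\mathcal S(k)$ is bounded by a fixed polynomial. The Vapnik–Chervonenkis inequality [6, Theorem 12.5] bounds by $8\mathcal S(k)e^{-k\delta^2/32}$ the probability that the frequency of some such set in $S_2$ differs from its probability by more than $\delta$. Hence, under any $Q$, with probability at least $1-n^{-3}$,
$$\Big|Q\{a(X)\ne\tilde a(X)\}-k^{-1}\#\{\text{points of }S_2\text{ where }a\ne\tilde a\}\Big|\le\delta.\tag{3}$$
So using $a$ in place of $\tilde a$ in Step 4 adds at most $8\kappa\delta+n^{-3}$ to the risk.

*The loss relative to $B$.* It remains to study the version of Step 4 that always uses $\tilde a$ on the accepted layers. Given the data, each layer's $b_K$ has the distribution of $B(S)$. Using these classifiers on all layers would therefore give risk $R_Q(B)$.

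Consider a layer that is not crowded, and define $I_j$ as in Lemma 2 with $z_j=Z_j$, $w=w_r$ and $\tau=\tau_r$. The unused variable $V_{K+1}$ is a fresh test point from the layer. By (i) and (ii), the expected additional error on this layer, given the pilot sample, is
$$2q\Pr\{\text{not short}\}\,\mathbb E[I_KZ_K]=2q\Pr\{\text{not short}\}\,\mathbb E\sum_j\Pr\{K=j\}I_jZ_j .$$
Binomial and Poisson distributions are unimodal, and their largest probability is at most a constant divided by their standard deviation. Here ${\rm Var}\,K\ge nq/6$. By Lemma 2, the last display is at most
$$C\tau_r\{q/w_r+\sqrt{q/n}\}.\tag{4}$$

Given $S_1$, the number $U$ of points of $S_2$ in the layer is binomial $(k,2q)$, so $\mathbb E(U+1)^{-1}\le\{2q(k+1)\}^{-1}$. Markov's inequality gives
$$2q\Pr\{\text{not crowded}\mid S_1\}\le\frac{4\kappa t_rk+1}{k+1}\le5\kappa t_r .$$
It follows also that $\sqrt q\,\Pr\{\text{not crowded}\mid S_1\}\le\sqrt{5\kappa t_r}$. Averaging (4) over the event that the layer is not crowded, and summing over the layers, gives the bound
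$$C\ell\sum_{r=0}^{r^*}\Big\{\frac1{w_r}+\frac1{\sqrt{nt_r}}\Big\}\le C\Big\{\frac\ell{w_0}+\frac{(r^*+1)\ell}{\bar w}+\frac\ell{\sqrt{nt_0}}\Big\}.$$
The last term in braces is at most $(\ell^2/n)^{2/5}$, and the first is at most $2(\ell^2/n)^{2/5}+\ell/\bar w$. In the fixed scheme, $r^*+1\le C\log(em/\ell)$. This proves both risk bounds.

*Faithfulness.* Let $P\in\mathcal M$. By (C2), all points of $S_2$ and of the main sample are good for the pilot estimate, except with probability $O(n^{-4})$. We now bound the other ways in which Step 4 can fail to return $a$.

A good point of $E_r$ has $u\le2t_r$. By (C1) and the Chernoff bound, more than $4\kappa t_rk$ points of $S_2$ have this property with probability at most $e^{-2\kappa t_rk/3}$. This controls crowding. In the fixed scheme, a layer is short with probability at most $e^{-m/8}\le n^{-3}$, by Hoeffding's inequality.

For alarms, replace $Z_j$ by $0$ whenever $V_{j+1}$ is not good, and take $\lambda=t_r/4$. If $r\ge1$, then $\lambda+2\delta\le t_{r-1}<\hat u$ on $E_r$. By (ii) and Lemma 1, the conditional expectation of $e^{\lambda Z_j}$ is then at most $1$. If $r=0$, it is at most $1+t_0^2/4$, and $w_0t_0^2=\ell$. Condition on $K$ and apply (2) at each of the at most $n$ possible starting indices. The modified scores raise an alarm with probability at most $ne^{\ell/4-5\ell}\le n^{-3}$.

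Finally, by (C2) and Markov's inequality, the points that are not good have $P$-probability at most $\delta$, except on an event of probability $O(n^{-4})$. This holds for the estimate from $S_1$ and for the estimate from $S$. Lemma 1 and (C1) then give
$$P\{a(X)\ne\tilde a(X)\}\le2(2\kappa+1)\delta\le6\kappa\delta.$$
Together with (3), this shows that the disagreement check in Step 4 is passed. The total failure probability is $O(n^{-3}\log n)$, which is at most $n^{-2}$ for large $n$. □

**Proof of Theorem 1 :** Use Method-1 if $(\ell/m)^{2/3}\le(\ell^2/n)^{2/5}$, and Method-2 otherwise. The only case not covered by Propositions 1 and 2 is the fixed scheme with $m<24\ell$. There $\mu\ge1/24$, and $H=A$ suffices. □

For the lower bounds, fix $P$ as in Theorem 2, sets $T\subseteq G\subseteq\mathbb R^d$, an integer $s\ge1$ and $0<\varepsilon<1$. Partition $G$ and its complement into finitely many measurable *cells*. For $z=(x,y)$, put $i(z)=1$ if $x\in T$ and $y=g_2(x)$, and $i(z)=0$ otherwise. A *token* is a pair consisting of a cell and an element of $\{0,1\}$. The token of $z$ is its cell together with $i(z)$.

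Attach a sign $\pm1$ to every set of $s$ tokens, and let $\xi$ denote this finite array. For $s$ points $z_I=(z_j)_{j\in I}$ lying in distinct cells of $G$, let $\xi(z_I)$ be the sign attached to their tokens. For any other $s$ points, put $\xi(z_I)=0$. Define
$$\Lambda_k(z_1,\ldots,z_k)=\prod_{I\subseteq\{1,\ldots,k\},\,|I|=s}\{1+\varepsilon\xi(z_I)\}.$$
Let $\mathbb P_0$, with expectation $\mathbb E_0$, make the signs independent and fair, and the points i.i.d. from $P$ and independent of the signs. Let $\Omega_k$ be the event that the $k$ points lie in distinct cells. The next lemma shows that $\Lambda_k$ is nearly the density of a mixture of i.i.d. samples.

**Lemma 3 :** For every integer $k_1$ and every $\zeta>0$, there are a partition and, for each $\xi$, a law $\Pi_\xi$ on distributions with bounded densities with respect to $P$, with the following property. Draw $\xi$ with fair signs, then $Q\sim\Pi_\xi$, and then $z_1,\ldots,z_k$ independently from $Q$. For every $k\le k_1$, the density of $(\xi,z_1,\ldots,z_k)$ with respect to $\mathbb P_0$ is within $\zeta$ of $\Lambda_k1_{\Omega_k}$ in $L^1(\mathbb P_0)$.

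**Proof :** Fix an integer $M\ge k_1$ with $k_1^2/M\le\zeta/2$. Let $h$ be the largest probability of a cell. Since $X$ has a density, $h$ can be made arbitrarily small. Let $\bar\Lambda_k$ be the integral of $\Lambda_M$ over its last $M-k$ arguments with respect to $P$. With two independent copies $z'$ and $z''$ of those arguments,
$$\mathbb E_0(\bar\Lambda_k-\Lambda_k)^2=\mathbb E_0\big[\{\Lambda_M(z,z')-\Lambda_k(z)\}\{\Lambda_M(z,z'')-\Lambda_k(z)\}\big].$$
Suppose all $2M-k$ points lie in distinct cells. Then the integrand is $\Lambda_k^2(U'-1)(U''-1)$, where $\Lambda_k$, $U'$ and $U''$ are products over disjoint sets of signs, each with mean one. Its average over the signs is zero. The remaining configurations have probability at most $2M^2h$, and the integrand is bounded by a function of $M$. So, as $h\to0$, both $\bar\Lambda_k-\Lambda_k1_{\Omega_k}$ and $\bar\Lambda_0-1$ tend to zero in $L^1(\mathbb P_0)$.

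Given $\xi$, draw $M$ points with joint density $\Lambda_M/\bar\Lambda_0$ with respect to $P^M$. Let $Q$ be the average of the $M$ conditional distributions of $P$ given their tokens. This defines $\Pi_\xi$, and each such $Q$ has a bounded density with respect to $P$.

A draw from $Q$ selects one of the $M$ components uniformly. With probability at least $1-k^2/(2M)$, a sample of size $k$ selects distinct components. Conditionally on this, its density is $\bar\Lambda_k/\bar\Lambda_0$, because $\Lambda_M$ is symmetric and depends only on the tokens. Also,
$$\mathbb E_0|\bar\Lambda_k/\bar\Lambda_0-\bar\Lambda_k|=\mathbb E_0|1-\bar\Lambda_0|.$$
The required $L^1$ distance is therefore at most $k^2/M+o(1)$ as $h\to0$. □

**Proposition 3 :** There is $c_0>0$ such that the following holds for large $n$. Let $n^{-0.35}\le\lambda\le1/2$, and put $t=\lambda/(48J)$, $T=\{u\le t\}$ and $p=P(X\in T)$. Let $s\ge1$ be an integer with $(s-1)m\le n$. Suppose that either

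(a) $G=T$ and $s^2\le np/2$, or

(b) the scheme is fixed, $G=\mathbb R^d$ and $s\le n/2$.

Put $\gamma=P(X\in G)$, and suppose $\lambda^2n\gamma/s\le c_0\ell$. Then there is a deterministic rule $B$ such that every $H$ satisfying (1) has
$$R_Q(H)-R_Q(B)\ge pt/2\ge c\lambda^2$$
for some $Q$ with a bounded density with respect to $P$.

**Proof :** *Counting subsets.* Let $K$ be the number of points of $S$ in $G$, and let $K^+$ be this number when the extra observations are included. Put
$$D=\binom K{s-1},\quad D^+=\binom{K^+}{s-1},\quad F^+=\binom{K^+}s,\quad D_0=\mathbb E_0D,\quad\varepsilon=\lambda/\sqrt{D_0}.$$
In the fixed scheme $D_0=\binom n{s-1}\gamma^{s-1}$, and in the Poisson scheme $D_0=(n\gamma)^{s-1}/(s-1)!$. Since $s\le n\gamma$, we have $D_0\ge1$, and so $\varepsilon\le1/2$. We claim that
$$\mathbb P_0\{D\ge D_0/2\}\ge\tfrac12,\qquad\varepsilon^2\mathbb E_0D^+\le8\lambda^2,\qquad\varepsilon^2\mathbb E_0F^+\le16c_0\ell.\tag{5}$$

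In case (b), $D=D_0$. In case (a), a median of $K$ is at least $np-1$, and $K\ge np-1$ implies
$$D\ge\frac{(np-s)^{s-1}}{(s-1)!}\ge\Big(1-\frac{s^2}{np}\Big)\frac{(np)^{s-1}}{(s-1)!}\ge\frac{D_0}2 .$$
This proves the first claim. Next, $\mathbb E_0\binom{K^+}r$ equals $\binom{n+m}r\gamma^r$ in the fixed scheme, and is at most $\{(n+m)\gamma\}^r/r!$ in the Poisson scheme. For $r=s-1$, these expressions are at most $D_0e^{2m(s-1)/n}\le8D_0$, because $s\le n/2$. Passing to $r=s$ multiplies them by at most $2n\gamma/s$. This proves (5).

*The rules and the mixture.* Choose $k_1$ with $\Pr\{\nu+m+1>k_1\}\le\zeta$, where $\zeta=pt/100$, and apply Lemma 3. Define $B_\xi$ as follows. For $x\in T$, add up $\xi(z_I,(x,g_2(x)))$ over all subsets $I$ of $s-1$ observations of $S$. Predict $g_2(x)$ if this sum is positive. In all other cases, predict $g_1(x)$.

For each $\xi$, let $H_\xi$ be any rule satisfying (1). For a family of rules $h=(h_\xi)$, let $\Gamma(h)$ be the average of $R_Q(g_1)-R_Q(h_\xi)$ over fair $\xi$ and $Q\sim\Pi_\xi$. It suffices to show that $\Gamma(B)-\Gamma(H)>pt/2$. Indeed, if no $B_\xi$ had the stated property, we could choose the finitely many rules $H_\xi$ so as to contradict this inequality.

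Let $(X,Y)$ be the test point. Let $\Omega$ be the event that $\nu+m+1\le k_1$ and that the data and the test point lie in distinct cells. Since $\mathbb E_0\Lambda_k1_{\Omega_k}=\mathbb P_0(\Omega_k)$, Lemma 3 gives $\mathbb P_0(\Omega)\ge1-2\zeta$.

On $\Omega$, write $\Lambda_{\nu+m+1}=\Lambda L_{i(X,Y)}$. Here $\Lambda$ is the product for the data alone, and $L_i$ is the product of the factors that involve the test point when the second coordinate of its token is $i$. Lemma 3 gives
$$\Big|\Gamma(h)-\mathbb E_0\big[1_\Omega\Lambda L_{i(X,Y)}Z(h_\xi,g_1;X,Y)\big]\Big|\le2\zeta.\tag{6}$$
On $\Omega\cap\{X\in T\}$, the products $\Lambda$, $L_0$ and $L_1$ involve disjoint sets of $F^+$, $D^+$ and $D^+$ signs, respectively.

*The gain of $B$.* Let $\varphi_D(v)$ be the probability that $D$ independent signs with mean $v$ have a positive sum. This is nondecreasing in $v$. For $D\ge1$ and $0\le v\le1/(2\sqrt D)$,
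$$\varphi_D'(v)=\frac D2\Pr\Big\{{\rm Bin}\Big(D-1,\frac{1+v}2\Big)=\lfloor D/2\rfloor\Big\}\ge\frac D2\cdot\frac{(1-v^2)^D}{\sqrt{2D}}\ge\frac{\sqrt D}4 .$$
Thus, when $D\ge D_0/2$,
$$\varphi_D(\varepsilon)-\varphi_D(0)\ge\tfrac14\min\{\varepsilon\sqrt D,\tfrac12\}\ge\lambda/6 .$$

Fix the points, and weight the signs by $\Lambda L_{i(X,Y)}$. They remain independent. The $D$ signs used by $B_\xi$ have mean $\varepsilon$ if $Y=g_2(X)$, and mean $0$ otherwise. For $h=B$, the expectation in (6) is therefore
$$\mathbb E_0\Big[1_\Omega1_T(X)\big(\eta_{g_2(X)}(X)\{\varphi_D(\varepsilon)-\varphi_D(0)\}-u(X)\varphi_D(0)\big)\Big].$$
On $T$, the second largest posterior probability is at least $1/(2J)$. Using (5) and the independence of $D$ and $X$, we get
$$\Gamma(B)\ge p\Big(\frac\lambda{24J}-t\Big)-4\zeta=pt-4\zeta.\tag{7}$$

*The gain of $H$.* In (6), integrate first over $Y$. If the predicted label has $i=0$, its contribution is nonpositive, because $g_1$ is the Bayes rule under $P$. Otherwise $X\in T$, and the contribution is
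$$\Lambda(\eta_{g_2}L_1-\eta_{g_1}L_0)\le\Lambda|L_1-L_0|.$$
Hence
$$\Gamma(H)\le\mathbb E_0\big[1_\Omega1_T(X)1\{H_\xi(X)\ne g_1(X)\}\Lambda|L_1-L_0|\big]+2\zeta.\tag{8}$$
By (1) and (C1),
$$\mathbb P_0\{H_\xi(X)\ne g_1(X)\}\le\inf_{v>0}(\kappa v+n^{-3/4}/v)=2\sqrt\kappa\,n^{-3/8}.\tag{9}$$
Given points in $\Omega\cap\{X\in T\}$, the variables $\Lambda$, $L_0$ and $L_1$ are independent with mean one. Their conditional moments satisfy
$$\mathbb E\Lambda^2\le e^{\varepsilon^2F^+},\qquad\mathbb E(L_1-L_0)^2\le2\varepsilon^2D^+e^{\varepsilon^2D^+},\qquad\mathbb E|L_1-L_0|\le3\varepsilon\sqrt{D^+}.$$
The third bound follows from the second if $\varepsilon^2D^+\le1$, and from $\mathbb E|L_1-L_0|\le2$ otherwise.

Split the expectation in (8) according to the event $\mathcal A=\{\varepsilon^2(D^++F^+)\le\ell/100\}$. By the Cauchy–Schwarz inequality, (5) and (9), the part on $\mathcal A$ is at most
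$$(2\sqrt\kappa\,n^{-3/8})^{1/2}(16p\lambda^2n^{0.01})^{1/2}\le C\lambda^{3/2}n^{-0.1825}\le C\lambda^2n^{-0.0075}.$$
Here we used $p\le\kappa\lambda$ and $\lambda\ge n^{-0.35}$. Since $pt\ge\kappa_0t^2$, this is at most $pt/10$ for large $n$.

By (5) and Markov's inequality, $\mathbb P_0(\mathcal A^c)\le1700c_0$ for large $n$. The part on $\mathcal A^c$ is therefore at most
$$3p\,\mathbb E_0[1_{\mathcal A^c}\varepsilon\sqrt{D^+}]\le9p\lambda\sqrt{1700c_0}.$$
Choose $c_0$, depending only on $J$, so that this is at most $pt/4$. With (7) and (8), we obtain
$$\Gamma(B)-\Gamma(H)\ge pt\,(1-0.1-0.25-0.06)>pt/2.\qquad\square$$

**Proof of Theorem 2 :** We first apply case (a) of Proposition 3 with $\lambda^2=c_1\psi$ and $s=\lceil\lambda^2np/(c_0\ell)\rceil$, where $c_1$ is a small constant. The definition of $\psi$ gives $m\lambda^3\le c_1^{3/2}\ell$ and $n\lambda^5\le c_1^{5/2}\ell^2$. Since $p\le\kappa\lambda$, for small enough $c_1$ we have
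$$(s-1)m\le\frac{\kappa\lambda^3nm}{c_0\ell}\le n,\qquad s^2\le2+np\,\frac{2\kappa\lambda^5n}{c_0^2\ell^2}\le2+\frac{np}4 .$$
Also $\psi\ge n^{-2/3}$, so $n^{-0.35}\le\lambda\le1/2$ and $np\ge8$ for large $n$. All the hypotheses hold, and we obtain the bound $c\psi$ in both schemes.

It remains to obtain the bound $c\mu$ in the fixed scheme. If $m>\sqrt n$, then $\mu\le\psi$ for large $n$, and there is nothing to prove. Otherwise put $m'=\max\{m,\ell\}$, and apply case (b) with
$$s=\lfloor n/(2m')\rfloor,\qquad\lambda^2=\tfrac14\min\{c_0,1\}\,\ell/m'.$$
The hypotheses hold because $n/(4m')\le s\le n/(2m')$ and $m'\le\sqrt n$. As $\ell/m'=\mu$, this gives the bound $c\mu$. Of the two rules $B$ so constructed, take the one with the larger bound. □

**Proof of Theorem 3 :** Follow the proof of Proposition 3 with $G=T$, $s=1$ and $\varepsilon=\lambda=c_2\mu^{1/3}$, where $c_2$ is a small constant. We no longer assume $\lambda^2n\gamma/s\le c_0\ell$, which was used only for the last bound in (5). Now $D=D^+=1$, and $B_\xi$ returns a classifier $b_\xi$ that does not depend on $S$. Let $H_\xi$ be the given procedure applied to the data and $b_\xi$. Inequalities (7) and (8) are unchanged.

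Write $\Lambda=\Lambda'\Lambda''$, where $\Lambda'$ is the product over $S$ and $\Lambda''$ is the product over the extra observations. Consider the randomized rule that, given $S$, draws $\xi$ with probability proportional to $\Lambda'$ and returns $b_\xi$. When the points of $S$ lie in distinct cells, $\Lambda'$ is exactly the density of this draw with respect to fair signs. The procedure satisfies (1) for this rule, so in place of (9) we have
$$\mathbb E_0\big[1_\Omega\Lambda'1\{H_\xi(X)\ne g_1(X)\}\big]\le2\sqrt\kappa\,n^{-3/8}.$$

Apply the Cauchy–Schwarz inequality in (8) with the weight $\Lambda'$. Given the points, $\Lambda'$ has mean one and is independent of $\Lambda''$, $L_0$ and $L_1$. The rest of the argument therefore holds with $F^+$ replaced by the number $F''$ of extra observations in $T$. For small $c_2$,
$$\varepsilon^2\mathbb E_0F''=\lambda^2mp\le\kappa c_2^3\ell\le c_0\ell,$$
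which replaces the last bound in (5). Thus $\Gamma(B)-\Gamma(H)>pt/2\ge c\mu^{2/3}$, and some pair $(B_\xi,Q)$ attains this bound. □
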